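\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sph}{S^{p-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Median Bias of Limiting Distributions of $M$-estimators with Homogeneous Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

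\begin{abstract}
The limit of an $M$-estimator is typically the minimizer of a drift plus a noise process, and inference by HulC rests on this limit being median unbiased. In dimension one, with linear Gaussian noise, no symmetry of the convex drift is needed for this. We quantify the failure of that statement in dimension $p\ge2$. For unconstrained problems with linear Gaussian noise and a convex, positive drift that is homogeneous of degree greater than one, we bound the root mean square median bias of linear contrasts from below by a power of an index of asymmetry. The exponent is $p/4$ if the level sets of the drift have curvature bounded above and below. It is $(p-1)/2$ if only their eccentricity is bounded, with a logarithmic loss when $p=3$. Explicit examples show that neither exponent can be lowered. For the Gaussian processes of cube-root asymptotics, under a non-degeneracy condition, we prove a polynomial lower bound for the same drifts in every dimension. In both settings, all contrasts are median unbiased if and only if the drift is even.
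\end{abstract}

\section{Introduction}

Let $\theta_0\in\R^p$ minimize an expected loss, and let $\widehat\theta_n$ minimize the corresponding average over $n$ observations. In many regular and irregular problems without constraints,
\begin{equation}\label{eq:W}
r_n(\widehat\theta_n-\theta_0)~\overset{d}{\to}~W:=\operatorname*{arg\,min}_{u\in\R^p}\ \D(u)+\Sn(u),
\end{equation}
where $\D$ is a deterministic drift and $\Sn$ is a mean zero process \citep{kp,pflug}. The law of $W$ is often hard to estimate. The HulC method of \cite{hulc} avoids estimating it: the confidence interval for a contrast $\ip{a}{\theta_0}$ is the range of its estimates from $B\ge2$ independent batches. Coverage is governed by the limiting median bias
\[
b(a):=\Big(\frac12-\min\{\P(\ip aW\ge0),\ \P(\ip aW\le0)\}\Big)_+ .
\]
Let $\sigma$ be the uniform probability measure on $\sph$. If $\P(W=0)=0$, then for $\sigma$-almost every $a$ the miscoverage converges to $(\frac12+b(a))^B+(\frac12-b(a))^B$. By the binomial theorem, the average of this limit over $a$ exceeds the nominal value $2^{1-B}$ by an amount between
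\begin{equation}\label{eq:hulc}
2^{2-B}B(B-1)\beta^2\quad\text{and}\quad4\beta^2,\qquad\text{where}\quad\beta^2:=\int b(a)^2\,d\sigma(a).
\end{equation}

\citet[Theorem 3.2]{bk} showed that $W$ is symmetric, so that $\beta=0$, if both the drift and the law of the noise are even. For linear Gaussian noise and a superlinear convex drift, their Theorem 4.7 shows that an even drift is also necessary for symmetry. This does not decide whether HulC works, because an asymmetric limit can be median unbiased. Indeed, their Theorem 4.5 shows that for $p=1$ and such noise, median unbiasedness requires no symmetry of the drift. They leave multivariate median unbiasedness unexplored. Symmetry is also the route to validity of HulC in isotonic regression \citep{msk}.

The aim of this paper is to determine how small the median bias can be when the drift is not even. We consider convex homogeneous drifts and measure their asymmetry by an index $\A$ that vanishes only for even drifts. For linear Gaussian noise, $p\ge2$, and drifts with $m$ derivatives, we prove
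\[
\beta~\ge~c\,\A^{e(p,m)},\qquad e(p,m):=\frac12+\frac{p-2}{4(m-1)},
\]
on the classes defined in Section~\ref{sec:index}, and we construct drifts that attain this exponent. Drifts that are merely convex behave as if $m=3/2$, except that we lose a logarithm when $p=3$.

The qualitative statement for linear Gaussian noise, that $\beta=0$ forces an even drift, can also be assembled from two classical theorems. A law of directions that is bisected by almost every hyperplane through the origin is symmetric \citep{rubin,rs}. The law of $W/\|W\|$ is the normalized integral curvature of a level set of $\D$, which determines that set up to dilation \citep{alek}. Our contribution is the optimal quantitative form, together with a bound for non-linear Gaussian noise, where this geometric description is unavailable.

The paper is arranged as follows. Section~\ref{sec:setting} describes the limits and the index of asymmetry. Section~\ref{sec:linear} gives the lower bounds and matching examples for linear noise. Section~\ref{sec:gp} treats the Gaussian processes of cube-root asymptotics, and Section~\ref{sec:concl} lists what remains open. Proofs are in the supplement.

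\section{Limiting Distributions with Homogeneous Drift}\label{sec:setting}

\subsection{Two Classes of Limiting Distributions}

Call $N:\R^p\to[0,\infty)$ a \emph{gauge} if it is convex, positive away from zero, and satisfies $N(tu)=tN(u)$ for $t\ge0$. A gauge need not be even. Except in Proposition~\ref{prop:nonhom}, we assume the following.
\begin{enumerate}[label=\bf(H)]
\item $\D=N^\gamma$ for a gauge $N$ and some $\gamma>1$.\label{H}
\end{enumerate}
Equivalently, $\D$ is convex, positive away from zero and homogeneous of degree $\gamma$. Homogeneity is automatic when $\D(u)=\lim_{t\downarrow0}t^{-\gamma}\{\mathbb M(\theta_0+tu)-\mathbb M(\theta_0)\}$ for a fixed risk function $\mathbb M$.

We consider two of the three classes of noise of \cite{pflug}, numbered as in \cite{bk}.

\paragraph{Class I.} Here $\Sn(u)=\ip uY$, and we always take $Y$ to be standard Gaussian. A non-singular covariance reduces to this case by a linear change of parameter.

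\paragraph{Class II.} Here $\Sn$ is a continuous centered Gaussian process with covariance
\[
\Sigma(u,v)=\frac12\int\big(|\ip su|+|\ip sv|-|\ip s{u-v}|\big)\,d\Lambda(s).
\]
We assume that $\Lambda$ is a finite measure on $\sph$ which gives positive mass to the complement of any union of two hyperplanes through the origin. For $p=1$, this is a two-sided Brownian motion.

\medskip
In both classes $W$ exists, is unique and is non-zero, almost surely (Section~\ref{app:aux}).

\begin{example}[Exact Realization]\label{ex:exact}
Take the loss $\D(\theta)+\ip\theta X$ with standard Gaussian observations $X$. Then $\theta_0=0$, and $n^{1/(2\gamma-2)}\widehat\theta_n$ has exactly the Class~I law of $W$ for every $n$. Thus every drift satisfying \ref{H} belongs to an $M$-estimator with IID data.
\end{example}

\begin{example}[LAD Regression with a Jump in the Density]\label{ex:lad}
Consider least absolute deviation regression with IID errors of median zero, whose density has positive limits $f_+$ and $f_-$ from the right and the left at zero. Suppose the empirical law of the covariates converges, with its second moments, to the law of $X$, where $\E[XX^\top]=I_p$. By \cite{knight}, the limit is of Class~I with $\gamma=2$. Up to a constant factor, which does not affect the direction of $W$,
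\begin{equation}\label{eq:lad}
N(u)^2=\|u\|^2+\eta\,\E\big[\ip Xu\,|\ip Xu|\big],\qquad\eta:=\frac{f_+-f_-}{f_++f_-}.
\end{equation}
\end{example}

\subsection{An Index of Asymmetry}\label{sec:index}

Define
\[
g(u):=\log\frac{N(-u)}{N(u)},\qquad\varepsilon:=\max_{\sph}|g|,\qquad\A:=\E[g(W)].
\]
The drift is even if and only if $\varepsilon=0$. The quantity $\gamma\A=\E\log\{\D(-W)/\D(W)\}$ compares the limiting excess risk of the estimator with that of its reflection through $\theta_0$.

For $\kappa>1$, let $\cN_{3/2}(\kappa)$ be the set of gauges with $\kappa^{-1}\le N\le\kappa$ on $\sph$. No smoothness is imposed here; the label $3/2$ is explained after Theorem~\ref{thm:sharp}. For an integer $m\ge2$, let $\cN_m(\kappa)$ consist of those $N\in\cN_{3/2}(\kappa)$ for which $N^2-\|\cdot\|^2/\kappa$ is convex and the weak partial derivatives of $N$ of orders $1,\dots,m$ are bounded by $\kappa$ on $\{1/2<\|u\|<2\}$. Thus $m=2$ corresponds to level sets with curvature bounded above and below, as in Example~\ref{ex:lad}.

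Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,m,\kappa$, and $x\asymp y$ means $cy\le x\le Cy$. The next result relates $\A$ to quantities defined by the drift alone.

\begin{proposition}\label{prop:index}
Consider Class I with $p\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $N\in\cN_{3/2}(\kappa)$, then $c\,\varepsilon^{p+1}\le\A\le\varepsilon$.
\item If $N\in\cN_2(\kappa)$, then $\A\asymp\int\|\nabla g\|^2d\sigma$.
\end{enumerate}
\end{proposition}

See Section~\ref{app:index} for a proof. The non-negativity of $\A$ is an instance of the transport duality for integral curvature due to \cite{oliker}. Part (a) uses Minkowski's inequality. The idea of obtaining such coercivity from an inequality of Brunn--Minkowski type appears in the work of \cite{dm} on optimal transport.

\section{Lower Bounds for the Median Bias: Linear Stochastic Processes}\label{sec:linear}

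Throughout this section the noise is of Class I and $p\ge2$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $m\in\{3/2,2,3,4,\dots\}$, $\kappa>1$ and $N\in\cN_m(\kappa)$. If $(p,m)\ne(3,3/2)$, then
\[
\beta~\ge~c\,\A^{e(p,m)}.
\]
If $(p,m)=(3,3/2)$, then $e(p,m)=1$ and $\beta\ge c\,\A/\log(2+1/\A)$ whenever $\A>0$.
\end{theorem}

See Section~\ref{app:lower} for a proof. The two main cases are $e(p,2)=p/4$ and $e(p,3/2)=(p-1)/2$. By Proposition~\ref{prop:index}(b), the first can be written as
\[
\beta~\ge~c\,\|\nabla g\|_{L^2(\sigma)}^{p/2}.
\]
The proof inverts the hemispherical transform by interpolating between Sobolev norms. This is a standard method for stability problems in convex geometry \citep{bl,groemer}; see \cite{sy} for the stability of a different criterion for central symmetry.

Every gauge lies in some $\cN_{3/2}(\kappa)$. Hence Theorem~\ref{thm:lower}, Proposition~\ref{prop:index}(a) and \eqref{eq:hulc} give the following.

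\begin{corollary}\label{cor:iff}
Under \ref{H}, all contrasts of $W$ are median unbiased if and only if $\D$ is even. If $\D$ is not even, the limiting miscoverage of HulC exceeds $2^{1-B}$ on a set of contrasts of positive measure.
\end{corollary}

For LAD regression the same argument gives the exact order of the bias, uniformly over designs with an intercept.

\begin{corollary}[LAD Regression, Revisited]\label{cor:lad}
In Example~\ref{ex:lad}, suppose that $\ip Xv=1$ almost surely for some $v\in\R^p$, and that $|\eta|\le\eta_0<1$. Then $\beta\asymp|\eta|$, with constants depending only on $p$ and $\eta_0$.
\end{corollary}

The proof is in Section~\ref{app:lad}. A jump in the error density causes no median bias for the sample median. Once a covariate is added, it causes an average excess miscoverage of order $\eta^2$.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
For every $m\in\{3/2,2,3,4,\dots\}$ there are $\kappa=\kappa(p,m)$ and a sequence of gauges in $\cN_m(\kappa)$ along which $0<\A\to0$ and
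\[
\beta~\le~C\,\A^{e(p,m)}.
\]
For $m\ge2$, the same bound holds for $\sup_ab(a)$. For $m\in\{3/2,2\}$, the total variation distance between the laws of $W$ and $-W$ stays bounded away from zero along the sequence.
\end{theorem}

See Section~\ref{app:sharp} for the construction. The level sets are surfaces of revolution. For $m\ge2$ they carry a fine ripple. For $m=3/2$ they carry two opposite, nearly sharp ridges, which are rounded off in different ways. The label reflects the fact that smoothing a convex Lipschitz function at scale $h$ changes it by $O(h^{3/2})$ in $L^2$, an order attained by a ridge.

Corollary~\ref{cor:iff} fails for $p=1$ by \citet[Theorem 4.5]{bk}. It also fails without homogeneity, as the next result shows (see Section~\ref{app:nonhom}).

\begin{proposition}\label{prop:nonhom}
For every $p\ge2$ there is a non-negative drift $\D$ with $\D(0)=0$ and $I_p/2\preceq\nabla^2\D\preceq2I_p$ which is not even, but for which $W/\|W\|$ is uniform on $\sph$. In particular, $b\equiv0$.
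\end{proposition}

\section{Lower Bounds for the Median Bias: Gaussian Processes}\label{sec:gp}

For Class II, dimension one is no longer an exception.

\begin{theorem}\label{thm:gp}
Consider Class II with $p\ge1$, and assume \ref{H} with $N\in\cN_{3/2}(\kappa)$. There are $c,C>0$, depending only on $p,\kappa,\gamma,\Lambda$, such that
\[
\beta~\ge~c\,\varepsilon^{C}.
\]
Consequently, all contrasts of $W$ are median unbiased if and only if $\D$ is even.
\end{theorem}

See Section~\ref{app:gp} for a proof. We shift the noise so that it has two narrow wells at antipodal points. The drift then selects one well and its reflection selects the other. Wells of square-root shape cost a constant per dyadic scale, which makes the bound polynomial. Cameron--Martin shifts are also used by \cite{ccjn}, to prove that such minimizers have continuous distribution functions.

\section{Conclusions}\label{sec:concl}

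For convex homogeneous drifts in the two Gaussian classes considered here, the evenness condition of \cite{bk} is necessary for median unbiasedness of all contrasts. The only exception is the one they found, linear noise in dimension one. For linear noise we have also determined the optimal power of the asymmetry index that bounds the bias from below.

Several questions remain. We do not know whether the logarithm at $(p,m)=(3,3/2)$ is needed. For merely convex drifts, optimality is proved for $\beta$ as a function of $\A$, and not for $\sup_ab(a)$ or as a function of $\varepsilon$. The exponent in Theorem~\ref{thm:gp} is not optimized. Constraints and Poisson hyperplane noise are not treated.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
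\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``On the Median Bias of Limiting Distributions of $M$-estimators with Homogeneous Drift''
\end{center}

\section{Auxiliary Results}\label{app:aux}

For a function on $\R^p$, write $\check f(u)=f(-u)$. Let $U=W/\|W\|$, let $\mu$ and $\check\mu$ be the laws of $U$ and $-U$, and put $\nu=(\mu-\check\mu)/2$. Since $g$ is odd,
\[
\A=\int g\,d\nu .
\]

\paragraph{The minimizer in Class I.} Let $V=-Y/\|Y\|$, which has law $\sigma$, and let $H(y)=\max_{u\ne0}\ip uy/N(u)$ be the dual gauge. Minimizing first along rays shows that $W$ exists, is non-zero, and has a direction that maximizes $\ip uV/N(u)$. This direction is unique when $H$ is differentiable at $V$, which holds almost surely. Therefore
\begin{equation}\label{eq:foc}
\ip UV=N(U)H(V).
\end{equation}
If $N$ is differentiable away from zero, this says that $V=\Phi(U)$, where $\Phi:=\nabla N/\|\nabla N\|$.

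\paragraph{The minimizer in Class II.} The process is even in law, has stationary increments, and satisfies $\Sn(r\,\cdot)\overset d=\sqrt r\,\Sn(\cdot)$. Hence $\E\sup_{\|u\|\le2^j}|\Sn(u)|=O(2^{j/2})$, and the Borel--Cantelli lemma gives $\Sn(u)=o(\|u\|)$ at infinity. So a minimizer exists. It is unique by \citet[Lemma 2.6]{kp}, which applies to continuous Gaussian processes all of whose increments are non-degenerate. It is non-zero by the law of the iterated logarithm along a ray.

\paragraph{Sobolev norms.} Let $p\ge2$. For a function or finite signed measure $f$ on $\sph$, let $\Pi_kf$ be its component in the spherical harmonics of degree $k$, and set
\[
\|f\|_{(s)}^2=\sum_{k\ge0}(1+k)^{2s}\|\Pi_kf\|_{L^2(\sigma)}^2 .
\]
For integer $s\ge0$ this is equivalent to the usual Sobolev norm. The norms of orders $s$ and $-s$ are dual, and $\log\|f\|_{(s)}$ is convex in $s$ by H\"older's inequality.

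The next two lemmas hold for any random vector $W$ in $\R^p$, $p\ge2$, with $\P(W=0)=0$.

\begin{lemma}\label{lem:hemi}
Let $T\nu(a)=\nu\{u:\ip au>0\}$. Then $b(a)\le|T\nu(a)|$, with equality for almost every $a$, and $\beta\asymp\|\nu\|_{(-p/2)}$.
\end{lemma}
\begin{proof}
Put $P_\pm=\P(\pm\ip aW>0)$. Then $T\nu(a)=(P_+-P_-)/2$ and $b(a)=(\max\{P_+,P_-\}-1/2)_+$. Also $P_++P_-\le1$, with equality for almost every $a$ by Fubini's theorem. This proves the first claim.

The hemispherical transform $T$ multiplies harmonics of odd degree $k$ by
\[
\lambda_k=(-1)^{(k-1)/2}\,\frac{\Gamma(p/2)\,\Gamma(k/2)}{2\pi\,\Gamma((k+p)/2)};
\]
see \cite{rubin}, whose surface measure we have normalized. Since $\nu$ is odd and $|\lambda_k|\asymp k^{-p/2}$, Parseval's identity proves the second claim.
\end{proof}

\begin{lemma}\label{lem:dyadic}
If $N\in\cN_{3/2}(\kappa)$ and $\A>0$, there is an integer $J\ge0$ such that
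\[
2^J\le C/\A\qquad\text{and}\qquad\A\le C\beta\sum_{j=0}^J2^{j(p-3)/2}.
\]
\end{lemma}
\begin{proof}
Let $\Delta$ be the spherical Laplacian and $P_t=e^{t\Delta}$. The gauge $N$ is $\kappa$-Lipschitz, so $g$ is $C$-Lipschitz on $\sph$. The heat kernel has mean squared displacement $2(1-e^{-(p-1)t})$, and hence
\begin{equation}\label{eq:sup}
\|g-P_tg\|_\infty\le C\sqrt t .
\end{equation}

Being convex, $N$ is subharmonic on $\R^p$. By homogeneity, $\Delta N\ge-(p-1)N$ weakly on $\sph$. Testing against $\varphi/N$ for smooth $\varphi\ge0$ gives
\[
\Delta\log N\ge-(p-1)-\|\nabla\log N\|^2\ge-C .
\]
Thus $\Delta\log N$ is a measure, and its total variation is at most $2C$ because its integral is zero. The same holds for $\check N$. From $P_tg-g=\int_0^tP_s\Delta g\,ds$ we get $\|g-P_tg\|_{L^1}\le Ct$. Together with \eqref{eq:sup}, this gives $\|g-P_tg\|_{(0)}\le Ct^{3/4}$.

Put $t_j=4^{-j}$, $g_0=P_1g$, and $g_j=P_{t_j}g-P_{t_{j-1}}g=P_{t_j}(g-P_{3t_j}g)$ for $j\ge1$. The operator $P_t$ has multipliers $e^{-tk(k+p-2)}$, so $\|P_tf\|_{(p/2)}\le Ct^{-p/4}\|f\|_{(0)}$ for $t\le1$. Hence $\|g_j\|_{(p/2)}\le C2^{j(p-3)/2}$. Write $g=\sum_{j\le J}g_j+(g-P_{t_J}g)$ and integrate against $\nu$. Lemma~\ref{lem:hemi} and \eqref{eq:sup} give
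\[
\A\le C\beta\sum_{j=0}^J2^{j(p-3)/2}+C2^{-J}.
\]
Take the least $J\ge0$ for which the last term is at most $\A/2$. Since $\A\le2\log\kappa$, it satisfies $2^J\le C/\A$.
\end{proof}

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

The dual gauge of $\check N$ is $\check H$, so $\ip UV\le\check N(U)\check H(V)$. By \eqref{eq:foc},
\[
\delta:=\log\frac{\check N(U)\check H(V)}{\ip UV}=g(U)+\log\frac{\check H(V)}{H(V)}\ \ge0 .
\]
On the sphere $\kappa^{-1}\le H\le\kappa$, so $\delta\le C$. The last term is an odd function of $V$, and therefore $\A=\E\delta$.

\paragraph{Part (a).} The upper bound is immediate. For the lower bound, consider the convex body $L=\{H\le1\}$. The support functions of $L$ and $-L$ are $N$ and $\check N$, and the two bodies have equal volume. Minkowski's first inequality \citep[Theorem 7.2.1]{schneider} thus reads
\[
\int_{\partial L}\check N(n(x))\,dx\ \ge\ \int_{\partial L}N(n(x))\,dx,
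\]
where $n(x)$ is the outer unit normal and $dx$ is surface measure. At $x=V/H(V)$ the normal is $U$. Radial projection carries the measure $N(n(x))\,dx=\ip x{n(x)}\,dx$ to a constant multiple of $H^{-p}d\sigma$. With $H$ and $\check H$ evaluated at $V$, the inequality becomes $\E[H^{1-p}\check H^{-1}e^\delta]\ge\E[H^{-p}]$. By the symmetry of $V$,
\[
\E\big[H^{1-p}\check H^{-1}(e^\delta-1)\big]\ \ge\ \E\big[H^{-p}-H^{1-p}\check H^{-1}\big]
=\frac12\,\E\big[(H^{1-p}-\check H^{1-p})(H^{-1}-\check H^{-1})\big].
\]
The left side is at most $C\A$. Since $p\ge2$, the right side is at least $c\int(H-\check H)^2d\sigma$.

By duality, $\max|\log(H/\check H)|=\varepsilon$. Since $H-\check H$ is $2\kappa$-Lipschitz, $|H-\check H|\ge c\varepsilon$ on a cap of radius $c\varepsilon$. The integral is therefore at least $c\varepsilon^{p+1}$.

\paragraph{Part (b).} The function $Q=N^2/2$ satisfies $cI_p\preceq\nabla^2Q\preceq CI_p$. So $\nabla Q$ is a homogeneous bi-Lipschitz bijection of $\R^p$, and $\Phi$ is a bi-Lipschitz bijection of $\sph$. Since $\Phi(U)$ is uniform, the density of $\mu$ is the Jacobian of $\Phi$:
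\begin{equation}\label{eq:density}
\frac{d\mu}{d\sigma}=\frac{\det\nabla^2Q}{\|\nabla Q\|^p}\ \asymp\ 1 .
\end{equation}

The convex conjugate of $\check Q$ is $\check H^2/2$, whose Hessian is also bounded above and below. Its Taylor expansion at $\nabla\check Q(w)$ gives, for all $w$ and $y$,
\[
\tfrac12\check N(w)^2+\tfrac12\check H(y)^2-\ip wy\ \asymp\ \|y-\nabla\check Q(w)\|^2 .
\]
Take $w=U/\check N(U)$ and $y=V/\check H(V)$. The left side is then $1-e^{-\delta}\asymp\delta$. Both $y$ and $\nabla\check Q(w)=\nabla\check N(U)$ lie on $\{\check H=1\}$, on which radial projection is bi-Lipschitz. Hence
\[
\delta\asymp\|\Phi(U)-\Psi(U)\|^2,\qquad\Psi:=\nabla\check N/\|\nabla\check N\| .
\]

For $u\in\sph$, Euler's identity gives $\nabla\log N(u)=\Phi(u)/\ip{\Phi(u)}u$, where $\ip{\Phi(u)}u\ge\kappa^{-2}$. The same holds for $\check N$ and $\Psi$. So $\|\nabla g(u)\|\asymp\|\Phi(u)-\Psi(u)\|$. Taking expectations and using \eqref{eq:density} completes the proof. \qed

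\section{Proofs of results in Section~\ref{sec:linear}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\A>0$.

\paragraph{The case $m\ge2$.} Since $g$ has mean zero, the Poincar\'e inequality and Proposition~\ref{prop:index}(b) give $\|g\|_{(1)}^2\asymp\A$. Also $\A\le\|g\|_{(1)}\|\nu\|_{(-1)}$. Interpolation and Lemma~\ref{lem:hemi} yield
\begin{equation}\label{eq:interp}
\A^{1/2}\le C\|\nu\|_{(-1)}\le C\,\beta^{\vartheta}\,\|\nu\|_{(m-2)}^{1-\vartheta},\qquad\vartheta=\frac{m-1}{m-2+p/2}.
\end{equation}
By \eqref{eq:density}, the density of $\nu$ has bounded derivatives up to order $m-2$, so $\|\nu\|_{(m-2)}\le C$. The claim follows because $1/(2\vartheta)=e(p,m)$.

\paragraph{The case $m=3/2$, $p\ge3$.} The sum in Lemma~\ref{lem:dyadic} is at most $C\A^{-(p-3)/2}$ if $p\ge4$, and at most $C\log(2+1/\A)$ if $p=3$. Rearranging gives the claim.

\paragraph{The case $m=3/2$, $p=2$.} Let $\rho(x)=\log N(\cos x,\sin x)$, so that $|\rho'|\le\kappa^2$. The outer normal of $\{N\le1\}$ in direction $x$ has angle $x+\arctan\rho'(x)$, a non-decreasing function of $x$. By \eqref{eq:foc}, $V$ is an outer normal in direction $U$. Thus, for almost every $x$, the half circle $(x,x+\pi)$ has $\mu$-measure
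\[
\frac12+\frac{\arctan\rho'(x+\pi)-\arctan\rho'(x)}{2\pi}.
\]
Since $g(x)=\rho(x+\pi)-\rho(x)$, it follows that $\beta\asymp\|g\|_{(1)}$. By Lemma~\ref{lem:hemi}, $\A\le\|g\|_{(1)}\|\nu\|_{(-1)}\le C\beta^2$. \qed

\subsection{Proof of Corollary~\ref{cor:lad}}\label{app:lad}

Let $q(u)=\E[\ip Xu|\ip Xu|]$. Its gradient is $2$-Lipschitz and vanishes at zero. Hence the gauge in \eqref{eq:lad} lies in $\cN_2(\kappa)$ for some $\kappa=\kappa(p,\eta_0)$, and the density \eqref{eq:density} is $1+O(|\eta|)$. This gives $\beta\le C\|\nu\|_{(0)}\le C|\eta|$.

On the sphere, $|g|=|\operatorname{artanh}(\eta q)|\ge|\eta q|$. The vector $v$ satisfies $\|v\|=1$ and $q(v)=1$, so $q\ge1/2$ on a cap of fixed radius. Thus $\A^{1/2}\ge c\|g\|_{(0)}\ge c|\eta|$. Now \eqref{eq:interp} with $m=2$ gives $|\eta|\le C\beta^{2/p}|\eta|^{1-2/p}$, that is, $\beta\ge c|\eta|$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

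Write $u=(u_1,u')$ with $u'\in\R^{p-1}$. Call $x=\arccos(u_1/\|u\|)$ the polar angle of $u$, and $u'/\|u'\|$ its azimuth. Let $G$ be the distribution function of the polar angle under $\sigma$, so that $G'(x)\propto\sin^{p-2}x$. Let $I=\{x\in(0,\pi):1\le\cot x\le2\}$. On $I\cup(\pi-I)$ we have $G'\asymp1$.

\paragraph{Step 1: prescribing the law of $U$.} Let $K$ be a Lipschitz distribution function on $[0,\pi]$ that agrees with $G$ outside $I\cup(\pi-I)$. Define
\[
\tau=G^{-1}\circ K,\qquad\rho(x)=\int_0^x\tan(\tau(s)-s)\,ds,\qquad N(u)=\|u\|\,e^{\rho(x)}.
\]
The map $\tau$ is non-decreasing, preserves $I$ and $\pi-I$, and is the identity elsewhere. So $|\tau(x)-x|\le\pi/4$, $|\rho|\le\pi$, and $\rho$ is constant near each pole. In the polar frame $(e_r,e_x)$ we have $\nabla N=e^\rho(e_r+\rho'e_x)$. This vector has polar angle $\tau(x)$ and the same azimuth as $u$.

In a plane containing the first axis, $\{N=1\}$ is therefore a simple closed curve whose normal turns monotonically, so it bounds a convex set. The restriction $N_0(u_1,r)$ of $N$ to this plane is thus convex. It is even in $r$, hence non-decreasing for $r\ge0$. It follows that $N(u)=N_0(u_1,\|u'\|)$ is convex, and $N\in\cN_{3/2}(e^\pi)$.

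Since $\Phi(U)=V$, the polar angle of $U$ has distribution function $G\circ\tau=K$. Its azimuth is uniform and independent of the polar angle.

\paragraph{Step 2: the index and the bias.} The polar angle of $-U$ has distribution function $\widetilde K(x)=1-K(\pi-x)$. The difference $K-\widetilde K$ is invariant under $x\mapsto\pi-x$, so
\[
K(x)-\widetilde K(x)=F(|\cot x|)
\]
for a function $F$ on $\R$ supported in $[1,2]$. Put $\widetilde\tau=G^{-1}\circ\widetilde K$. Then $g(x)=\rho(\pi-x)-\rho(x)$ has derivative $\tan(\widetilde\tau-x)-\tan(\tau-x)$. Integrating by parts,
\begin{equation}\label{eq:AF}
\A=\frac12\int_0^\pi\big\{\tan(\tau-x)-\tan(\widetilde\tau-x)\big\}\big\{G(\tau)-G(\widetilde\tau)\big\}\,dx\ \asymp\ \int F(z)^2\,dz .
\end{equation}
The total variation distance between $\mu$ and $\check\mu$ is $\int|F'|$. It is a lower bound for the distance between the laws of $W$ and $-W$.

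Let $\xi$ be one coordinate of a uniform point of $S^{p-2}$. Take $a=(a_1,a')$ with $a_1>0$, and put $\lambda=\|a'\|/a_1$. Conditioning on the azimuth gives $\P(\ip aU>0)=\E K(\operatorname{arccot}(\lambda\xi))$, and similarly for $-U$. By the symmetry of $\xi$,
\[
T\nu(a)=\tfrac12\,\E F(|\lambda\xi|)=\E F(\lambda\xi).
\]
This vanishes for $\lambda\le1$. For $\lambda>1$, use Fourier inversion and the bound $|\E e^{it\xi}|\le C(1+|t|)^{-(p-2)/2}$, which is trivial for $p=2$ and classical for $p\ge3$ \citep[Chapter VIII]{stein}. Since $T\nu$ is odd and vanishes when $a_1=0$, Lemma~\ref{lem:hemi} gives
\begin{equation}\label{eq:bF}
\sup_ab(a)\le C\int|\widehat F(t)|\,(1+|t|)^{-(p-2)/2}\,dt .
\end{equation}

\paragraph{Step 3: a ripple, for $m\ge2$.} Fix a non-zero $\chi\in C_c^\infty((1,2))$. For large integers $k$, take
\[
F(z)=\zeta\,k^{1-m}\chi(z)\sin(kz),\qquad K(x)=G(x)+F(\cot x).
\]
If the constant $\zeta>0$ is small enough, then $K$ is a distribution function, $\tau'\asymp1$, and the derivatives of $\tau$ up to order $m-1$ are bounded uniformly in $k$. So the derivatives of $N$ up to order $m$ are bounded on $\{1/2<\|u\|<2\}$.

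The Hessian of $N^2/2$ is block diagonal. On the span of $e_r$ and $e_x$ it equals
\[
e^{2\rho}\big\{(e_r+\rho'e_x)(e_r+\rho'e_x)^\top+(1+\rho'^2)\,\tau'\,e_xe_x^\top\big\},
\]
and on the orthogonal complement it is $e^{2\rho}(1+\rho'^2)^{1/2}\sin\tau/\sin x$ times the identity. Both blocks are uniformly positive definite. Hence $N\in\cN_m(\kappa)$ with $\kappa$ independent of $k$.

By \eqref{eq:AF}, $\A\asymp k^{2-2m}$. We have $|\widehat F(t)|\le k^{1-m}(|\widehat\chi(t-k)|+|\widehat\chi(t+k)|)$, and $\widehat\chi$ decays rapidly. So \eqref{eq:bF} gives
\[
\beta\le\sup_ab(a)\le Ck^{1-m-(p-2)/2}\le C\A^{e(p,m)}.
\]
When $m=2$, also $\int|F'|\ge c$.

\paragraph{Step 4: two ridges, for $m=3/2$.} Let $I_k=\{x:|\cot x-3/2|\le1/k\}\subset I$. Let $K_0$ be obtained from $G$ by spreading the mass of $I$ uniformly over $I_k$, and the mass of $\pi-I$ uniformly over $\pi-I_k$. Then $K_0(x)=1-K_0(\pi-x)$, and $K_0'\ge ck$ on $I_k$. Fix a non-zero $\chi\in C_c^\infty((-1,1))$ and take
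\[
F(z)=\zeta\,\chi^{(p)}\big(k(z-3/2)\big),\qquad K(x)=K_0(x)+F(\cot x).
\]
For small $\zeta>0$, independent of $k$, this is a distribution function, and Step 1 gives $N\in\cN_{3/2}(e^\pi)$. By \eqref{eq:AF}, $\A\asymp1/k$. Moreover, $\int|F'|$ is a positive constant.

Let $f$ be smooth on $\sph$, and let $\bar f(z)$ be its average over the latitude $\cot x=z$. Then
\[
\int f\,d\nu=-\frac12\int_1^2\{\bar f(z)-\bar f(-z)\}F'(z)\,dz .
\]
These latitudes stay away from the poles, so the $j$th derivative of $\bar f$ has $L^2$ norm at most $C\|f\|_{(j)}$ on $\{1\le|z|\le2\}$, for $0\le j\le p$. The Cauchy--Schwarz inequality gives $\|\nu\|_{(0)}\le Ck^{1/2}$.

Next, $F'$ is the $p$th derivative of $\zeta k^{1-p}\chi'(k(z-3/2))$. Integrating by parts $p$ times gives $\|\nu\|_{(-p)}\le Ck^{1/2-p}$. Interpolating between the two bounds and using Lemma~\ref{lem:hemi},
\[
\beta\le C\|\nu\|_{(-p/2)}\le Ck^{-(p-1)/2}\le C\A^{(p-1)/2}.
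\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:nonhom}}\label{app:nonhom}

Let $v_0,\dots,v_p\in\sph$ be the vertices of a regular simplex, and put $q(u)=\sum_j\ip{v_j}u^3$. This function is odd, and $q(v_0)=1-p^{-2}\ne0$. Choose a non-zero $\chi\in C_c^\infty((1,2))$ with $\int\chi(r)r^{p+2}e^{-r^2/2}dr=0$. For small $\zeta>0$,
\[
f(u)=(2\pi)^{-p/2}e^{-\|u\|^2/2}\{1+\zeta\chi(\|u\|)q(u)\}
\]
is a probability density with $I_p/4\preceq-\nabla^2\log f\preceq4I_p$. It is not even, and its law of directions is uniform.

By \cite{brenier}, there is a unique gradient $\nabla\D$ of a convex function that carries $f$ to the standard Gaussian law. Caffarelli's theorem states that such a map from $e^{-\phi_1}$ to $e^{-\phi_2}$ is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz if $\nabla^2\phi_1\preceq\alpha_1I_p$ and $\nabla^2\phi_2\succeq\alpha_2I_p\succ0$ \citep{caff,cp}. Applied to the map and to its inverse, it gives $I_p/2\preceq\nabla^2\D\preceq2I_p$.

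By uniqueness, $\nabla\D$ commutes with the symmetries of the simplex, so $\nabla\D(0)=0$. Normalize $\D(0)=0$; then $\D\ge0$. The minimizer solves $\nabla\D(W)=-Y$, so it has density $f$. Since $W$ is not symmetric, $\D$ is not even. \qed

\section{Proof of Theorem~\ref{thm:gp}}\label{app:gp}

Constants may now depend on $p,\kappa,\gamma,\Lambda$. If $\varepsilon=0$, then $W$ is symmetric and $b\equiv0$. So assume $0<\varepsilon\le2\log\kappa$.

It suffices to prove $\A\ge c\varepsilon^C$. Indeed, for $p\ge2$ Lemma~\ref{lem:dyadic} then gives $\beta\ge c\A^{C}$, and for $p=1$ we have $\A\le2\varepsilon\beta$.

\paragraph{Step 1: a comparison.} For $t\in\R$, let $\D_t=e^{-\gamma t}\check\D$, and let $W_t$ minimize $\D_t+\Sn$, with the same noise as $W$. By evenness and scaling of $\Sn$, the direction of $W_t$ has law $\check\mu$. Adding the inequalities that express the optimality of $W$ and of $W_t$ gives
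\[
(\D_t-\D)(W_t)\le(\D_t-\D)(W).
\]
Away from zero, $\D_t-\D$ has the sign of $g-t$. So $g(W_t)>t$ implies $g(W)>t$, and
\begin{equation}\label{eq:layer}
2\A=\int_\R\{\mu(g>t)-\check\mu(g>t)\}\,dt=\int_\R\P\big(g(W_t)\le t<g(W)\big)\,dt .
\end{equation}
We show that the last integrand is at least $c\varepsilon^C$ for $|t|<\varepsilon/2$.

Choose $v\in\sph$ with $g(v)=\varepsilon$, and let $d(u)=\min\{\|u-v\|,\|u+v\|\}$. Let $r=2^{-J}$, where the integer $J\ge1$ will be chosen in Step 4.

\paragraph{Step 2: an event of small fluctuations.} Choose $L$ such that, with probability at least $1/2$, $|\Sn(u)|\le L\max\{\|u\|,1\}$ for all $u$. Let $E$ be the set of continuous paths $f$ that satisfy $|f(v)-f(-v)|\le\sqrt r$ and, for each $v'\in\{v,-v\}$ and $0\le j\le J$,
\[
|f(u)-f(v')|\le L\,2^{-j/2}\max\{2^j\|u-v'\|,1\}\quad\text{for all }u .
\]
The first condition has probability at least $c\sqrt r$. Each of the other $2(J+1)$ conditions has probability at least $1/2$, by scaling and stationarity of increments. Symmetric closed convex sets are positively correlated under a centered Gaussian law \citep{royen}. Hence $\P(\Sn\in E)\ge cr^{5/2}$.

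If $f\in E$ and $v'$ is the point of $\{v,-v\}$ nearest to $u$, then choosing $j$ according to $d(u)$ gives
\begin{equation}\label{eq:fluct}
|f(u)-f(v')|\le2L\max\{\sqrt r,\ \sqrt{d(u)},\ d(u)\}.
\end{equation}

\paragraph{Step 3: two wells.} Let $w(x)=\min\{\max\{x,r\},1\}^{1/2}$, and put $w_s(x)=w(\operatorname{dist}(x,\{\pm\ip sv\}))$. For a constant $M$ to be chosen, define
\[
\omega(u)=M\int\{w_s(\ip su)-w_s(0)\}\,d\Lambda(s).
\]
The variable $\Sn(u)$ can be represented as the integral of the signed indicator of the interval from $0$ to $\ip su$ against white noise with intensity $d\Lambda(s)\,dx$. Therefore $\omega$ lies in the Cameron--Martin space $\mathcal H$ of $\Sn$, and
\[
\|\omega\|_{\mathcal H}^2\le M^2\iint w_s'(x)^2\,dx\,d\Lambda(s)\le M^2\Lambda(\sph)\log(1/r).
\]
For a symmetric set $E$, the Cameron--Martin formula gives $\P(\Sn-\omega\in E)\ge e^{-\|\omega\|_{\mathcal H}^2/2}\,\P(\Sn\in E)$ \citep[Lemma 5.2]{vz}. Thus
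\begin{equation}\label{eq:prob}
\P(\Sn-\omega\in E)\ge c\,r^{(5+M^2\Lambda(\sph))/2}.
\end{equation}

By compactness and the assumption on $\Lambda$,
\[
c_0:=\min_{a,a'\in\sph}\int\min\{|\ip sa|,|\ip s{a'}|\}^{1/2}\,d\Lambda(s)>0 .
\]
The function $\omega$ attains its minimum at both $v$ and $-v$. Taking $a$ and $a'$ to be the directions of $u-v$ and $u+v$ shows that
\begin{equation}\label{eq:well}
\omega(u)-\omega(v)\ge M\big\{c_0\min\{d(u),1\}^{1/2}-\Lambda(\sph)\sqrt r\big\}.
\end{equation}

\paragraph{Step 4: locating the minimizers.} Suppose $\Sn-\omega\in E$ and $|t|<\varepsilon/2$. Let $\Z$ be either $\D+\Sn$ or $\D_t+\Sn$, and again let $v'$ be the point of $\{v,-v\}$ nearest to $u$.

Since $\gamma>1$, \eqref{eq:fluct} gives a constant $R\ge1$, independent of $M$ and $r$, such that $\Z(u)>\Z(v')$ whenever $d(u)>R$. Both drifts are $C$-Lipschitz on $\{d\le R\}$. By \eqref{eq:fluct} and \eqref{eq:well}, we can fix $M$, independently of $r$ and $\varepsilon$, so large that
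\[
\Z(u)\ge\Z(v')+\sqrt{d(u)}-C_1\sqrt r\qquad\text{whenever }d(u)\le R,
\]
for a constant $C_1$. Hence the minimizer of $\Z$ lies within $C_1^2r$ of some $v'\in\{v,-v\}$, and the minimum is at least $\Z(v')-C_1\sqrt r$.

Because $g(v)=\varepsilon$, we have
\[
\D(-v)-\D(v)\ge c_1\varepsilon,\qquad\D_t(v)-\D_t(-v)\ge c_1\varepsilon,\qquad|\Sn(v)-\Sn(-v)|\le\sqrt r .
\]
Choose $r\in(c_2\varepsilon^2/2,c_2\varepsilon^2]$, with $c_2$ so small that $r\le1/2$ and $(C_1+1)\sqrt r<c_1\varepsilon$. Then $\|W-v\|\le C_1^2r$ and $\|W_t+v\|\le C_1^2r$. The function $g$ is $C$-Lipschitz near the sphere. After decreasing $c_2$, it follows that $g(W)>\varepsilon/2$ and $g(W_t)<-\varepsilon/2$.

By \eqref{eq:prob}, the last integrand in \eqref{eq:layer} is at least $c\varepsilon^C$ for $|t|<\varepsilon/2$. Hence $\A\ge c\varepsilon^{C+1}$, as required. \qed

\end{document}
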